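# THE COST OF FINITE TERMINATION FOR LIMITED-MEMORY PROJECTION METHODS ON A PRODUCT OF TWO BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Cai and Han proposed a limited-memory projection method as a counterpart of the conjugate gradient method for variational inequalities with simple constraints. We ask how quickly a method of this type can terminate in exact arithmetic. Our methods keep $m$ vectors and inspect them only through inner products; scalar work and scalar storage are free. For almost every strongly monotone affine problem with positive multipliers on a product of two balls of dimension $n/2\ge4$, termination requires at least $n(n-2)/(8m)$ operator evaluations. For $4\le m\le n$, $O(n^2/m)$ evaluations suffice. Both bounds also hold for symmetric matrices, where the optimal number of inner products is $n^2/4+O(n)$. On a single ball, $4n$ inner products and $O(mn^{1+1/(m-3)})$ evaluations suffice for generic strongly monotone affine problems.

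**Key words:** *limited-memory, projection method, variational inequality problem, finite termination, lower bound, essential dimension*

**Mathematics Subject Classification:** *90C33, 90C60, 65K15, 12F10*

---

## 1 Introduction

Variational inequalities give a common description of constrained optimization problems and equilibrium problems. For a closed convex set $\Omega\subset\mathbb R^n$ and an operator $F:\mathbb R^n\to\mathbb R^n$, the problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0,\quad\forall x\in\Omega.\tag{1.1}$$

Projection methods are attractive when $F$ is monotone and $\Omega$ is simple, such as a box or a ball. Wang, Cai and Han [18] added memory to such a method by mixing the current direction with several earlier ones. They regard the result as a generalization of the conjugate gradient (CG) method, test it on complementarity problems and a two-person game, and leave the reduction of its storage for future work.

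The characteristic property of CG is that a few vectors and $n$ steps solve a symmetric positive definite system exactly [10]. No such property is claimed in [18], and it is natural to ask whether better coefficients could provide it for $F(x)=Mx+q$. There are reasons for hope. Although optimal short recurrences exist only for special matrices [7], IDR$(s)$ solves a generic nonsymmetric system with $O(s)$ vectors and about $n+n/s$ products [17]. If $\Omega$ is a ball and $M$ is symmetric, the Lanczos process reduces a generic problem to a tridiagonal one with $2n$ parameters. Once that problem is solved, a second pass recovers $x^*$ [8].

In this paper we show that such behavior is impossible on a product of two unit balls,

$$\Omega=\{(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\mid\|x_1\|\le1,\ \|x_2\|\le1\},\quad n=n_1+n_2.\tag{1.2}$$

This is the strategy set of a two-person game, and projecting onto it is as cheap as projecting onto a ball. Let $n_1=n_2\ge4$, and consider strongly monotone affine problems with two positive multipliers. The following statements hold for almost all such problems, and also for almost all symmetric ones.

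- A method that keeps $m$ vectors and inspects them only through inner products needs at least $n(n-2)/(8m)$ evaluations of $F$ to terminate. With free scalar storage, this order is attained for $4\le m\le n$.
- Whatever $m$ is, such a method needs at least $n^2/4-n/2$ inner products. For symmetric $M$, $n^2/4+2n$ are enough.
- Even with access to all entries of $M$, no finite computation with arithmetic operations, comparisons and square roots reduces the problem to one described by fewer than $\lfloor n/4\rfloor n/2$ numbers.

For deterministic methods, the first bound persists in the worst case at a sufficiently small positive tolerance, which we do not estimate. We also show that the second ball is responsible for the quadratic cost. Generic problems on one ball, symmetric or not, can be solved with $O(\log n)$ vectors and $O(n\log n)$ evaluations.

Lower bounds that count only evaluations, such as those in [5], cannot exceed $n+1$ for an affine operator. The superlinear memory-query bounds initiated in [13] concern nonsmooth convex functions and memory measured in bits. Galois theory was applied to exact optimization by Bajaj [1], and algebraic degrees of quadratically constrained problems were computed in [14]. Sakaue et al. [16] solve problems with two quadratic constraints through eigenvalue problems of size $O(n^2)$. A large degree does not by itself force many parameters, as the equation $z^k=c$ shows. To our knowledge, no superlinear bound of the kind above was known.

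Our proof builds on essential dimension, introduced by Buhler and Reichstein [4]. The idea of bounding the number of parameters by independent ramification comes from that theory [4, 15], and our double transitivity argument follows Harris [9]. We construct a problem with quadratically many independent ramifications, and extend the argument to adaptive methods with measurable coefficient rules.

Section 2 describes the methods and collects the algebraic tools. Section 3 gives the terminating algorithms, Section 4 proves the lower bounds, and Section 5 contains conclusions.

## 2 Preliminaries

Except in Theorem 3.3, $\Omega$ is the set (1.2) with $n_1\ge4$ and $n_2\ge2$. Vectors and matrices are partitioned accordingly. Let $\mathcal L$ be one of three spaces:

- all $n\times n$ matrices;
- the symmetric matrices;
- the matrices of zero-sum games, that is, those for which $\operatorname{diag}(I,-I)M$ is symmetric.

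The independent entries of the data $c=(M,q)\in\mathcal L\times\mathbb R^n$ identify this space with $\mathbb R^d$. "Almost every" refers to Lebesgue measure on $\mathbb R^d$.

If $M+M^\top$ is positive definite, then (1.1) has a unique solution $x^*(c)$, which depends continuously on $c$. Let $U$ be the open set of such data for which both blocks of $F(x^*)$ are nonzero. It contains $(I,q)$ whenever $\|q_1\|,\|q_2\|>1$. For $c\in U$ both multipliers are positive, and $x^*$ satisfies

$$(M+\Lambda)x+q=0,\qquad x_1^\top x_1=x_2^\top x_2=1,\qquad\Lambda=\operatorname{diag}(\lambda_1I,\lambda_2I).\tag{2.1}$$

We call any solution $x$ of (2.1) over an algebraically closed field a *critical point* of $c$. Its multipliers are $\lambda_i=-x_i^\top(Mx+q)_i$.

**Definition 2.1.** An *$m$-vector method* has $m$ registers in $\mathbb R^n$, whose initial contents do not depend on $F$. It may:

- evaluate $F$ at a register and store the result;
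- form linear combinations of registers, with separate coefficients in the two blocks;
- compute the inner product of two registers, or of their corresponding blocks;
- project a register onto $\Omega$, which counts as two inner products.

All coefficients and decisions are Borel functions of a random seed and of the inner products computed so far. The output is a register.

The method of [18] with window $k$ is a $(2k+O(1))$-vector method. It remains one under any such rules for its weights, step sizes and line search. We prove the lower bound in a larger model.

**Definition 2.2.** A *rational program* is a finite real-number program with finitely many real constants. It receives the whole of $c$ and uses arithmetic operations and comparisons, with no limit on time or storage. A *square-root program* may also take square roots of nonnegative numbers.

A *scheme with $K$ readings* runs programs $P_0,\dots,P_K$. For $j<K$, the program $P_j$ returns one real number $f_{j+1}$, called a *reading*. The last program returns the output vector. The text of $P_j$ and its constants $\theta_j$ are Borel functions of a random seed and $f_1,\dots,f_j$. A program that does not return counts as a failure.

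Thus a scheme may solve polynomial systems or variational inequalities exactly, provided that it has read their data.

**Lemma 2.3.** *An $m$-vector method that computes $K$ inner products is simulated by a rational scheme with $K$ readings. One that makes $N$ evaluations is simulated by a rational scheme with $2mN$ readings, whose running times are bounded in terms of $n,m,N$.*

*Proof.* Each program repeats all earlier vector operations, with the coefficients already chosen as its constants. Once the block norms are known, a projection is a blockwise scaling by known factors. This proves the first assertion.

For the second, after each evaluation read the $2m$ block inner products of the new register with all registers. The Gram matrices of both blocks are then known at all times, so no other readings are needed. The operations between two evaluations compose into one blockwise linear map of the registers. □

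We write $\overline E$ for the algebraic closure of a field $E$ in the ambient field. Let $\mathbb K$ be the field of Hahn series $a=\sum_{\gamma\in\mathbb R}a_\gamma t^\gamma$ with complex coefficients and well-ordered, hence countable, support. It is algebraically closed [12]. The valuation $v(a)$ is the least exponent of $a\ne0$. Elements of positive valuation may be substituted into power series.

For a subgroup $\Gamma\subset\mathbb R$, the series supported in $\Gamma$ form a subfield $\mathbb K_\Gamma$. If $\Gamma=2\Gamma$, the binomial series shows that $\mathbb K_\Gamma$ is closed under square roots.

We use the following facts about a valued field $E$ with value group $v(E)$; see [6, Chapter 3].

- **(V1)** The value group of $\overline E$ is $\mathbb Qv(E)$, and its residue field is the algebraic closure of that of $E$.
- **(V2)** Adjoining one element to $E$ raises $\dim_{\mathbb Q}\mathbb Qv(E)$ by at most one. It also raises the transcendence degree of the residue field by at most one.

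**Lemma 2.4.** *If $E\subset\mathbb K_\Gamma$ is a field and $v(\overline E)\subset\Gamma$, then $\overline E\subset\mathbb K_\Gamma$.*

*Proof.* Let $\chi:\mathbb R\to\mathbb C^*$ be a group homomorphism that is trivial on $\Gamma$. The automorphism $\sigma(\sum a_\gamma t^\gamma)=\sum\chi(\gamma)a_\gamma t^\gamma$ fixes $E$, so it preserves $\overline E$. For $a\in\overline E$, the element $\sigma a-a\in\overline E$ has no exponent in $\Gamma$. Since $v(\overline E)\subset\Gamma$, it is zero. Hence every such $\chi$ is trivial on the support of $a$. The characters of the abstract group $\mathbb R/\Gamma$ separate its points, so this support lies in $\Gamma$. □

A subgroup is *subnormal* if it is joined to the whole group by a finite chain of subgroups, each normal in the next.

**Lemma 2.5.** *In a finite doubly transitive permutation group, a subnormal subgroup $H$ that fixes a point is trivial.*

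*Proof.* By Wielandt's theorem [11, Theorem 2.6], a minimal normal subgroup of a finite group normalizes every subnormal subgroup. It therefore preserves the set of fixed points of $H$. A nontrivial normal subgroup of a doubly transitive group is transitive, so $H$ fixes every point. □

## 3 The Algorithm and its Termination

In this section we establish the upper bounds, first for two balls and then for one.

### 3.1 Algorithm

Let $\Pi_1,\Pi_2$ be the coordinate projectors onto the two blocks. Since $q=F(0)$, each further product $Mb=F(b)-q$ costs one evaluation. Define

$$b_i=(\Pi_1M)^{i-1}\Pi_1q\quad(1\le i\le n_1),\qquad b_{n_1+i}=(\Pi_2M)^{i-1}\Pi_2q\quad(1\le i\le n_2),$$

and let $B=(b_1,\dots,b_n)$. A *sweep* generates the pairs $b_j,Mb_j$ in turn. It takes $n$ evaluations and two registers besides $q$.

**Algorithm 1** Batched reduction, for $m\ge4$.

1. Evaluate $q$. Divide $\{1,\dots,n\}$ into $\lceil n/(m-3)\rceil$ consecutive batches of size at most $m-3$.
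2. For each batch $J$, generate and store $b_i$ for $i\in J$, continuing from the previous batch. Make a sweep and record $\langle b_i,b_j\rangle$ and $\langle b_i,Mb_j\rangle$ for $i\in J$ and all $j$.
3. From these numbers form $B^\top B=\operatorname{diag}(G_1,G_2)$, $B^\top MB$ and $B^\top q=B^\top(b_1+b_{n_1+1})$. Find the solution $\xi$ of the variational inequality with operator $B^\top MB\xi+B^\top q$ and constraints $\xi_i^\top G_i\xi_i\le1$, $i=1,2$.
4. Accumulate $B\xi$ in a last sweep and return it.

**Remark 3.1.** Algorithm 1 stores $O(n^2)$ scalars and solves a problem as large as the original one. It is not intended for practical use. Section 4 shows that a reduced problem of this order of size cannot be avoided when $n_1=n_2$.

### 3.2 Termination analysis

**Theorem 3.2.** *For almost every $c\in U$, Algorithm 1 returns $x^*$ with $m$ registers and at most $1+n(\lceil n/(m-3)\rceil+2)$ evaluations. In the symmetric and zero-sum cases, only $n_1n_2+2n$ inner products are needed.*

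*Proof.* The polynomial $\det B$ is nonzero when $M$ is diagonal with distinct entries and $q$ has no zero entry. So $B$ is invertible for almost every $c$. The substitution $x=B\xi$ then turns (1.1) into the problem of Step 3, whose unique solution is a semialgebraic function of the recorded numbers. Generating all batches costs at most one sweep, which gives the evaluation count.

In the symmetric and zero-sum cases, the entries of $G_1,G_2$ and of the diagonal blocks of $B^\top MB$ are the $2n$ numbers $q_i^\top M_{ii}^kq_i$, $0\le k<2n_i$. One off-diagonal block, with $n_1n_2$ entries, determines the other. □

For a single ball we use Definition 2.1 with one block. The next proof combines Wiedemann's use of moments [19] with a product tree, as in [3].

**Theorem 3.3.** *Let $\Omega$ be the unit ball and let $h\ge1$ be an integer. For almost every $(M,q)$ with $M+M^\top$ positive definite, an $(h+3)$-vector method finds $x^*$ with at most $4n$ inner products and $O(hn^{1+1/h})$ evaluations.*

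*Proof.* Compute $q^\top M^jq$ for $0\le j<2n$. The Hankel matrix $(q^\top M^{i+j}q)_{0\le i,j<n}$ is nonsingular for almost all data, as the same diagonal example shows. The Cayley–Hamilton identity then determines the characteristic polynomial of $M$. Consequently, for any rational function $\phi$ without poles on the spectrum, Horner's rule produces $\phi(M)q$ in at most $n$ evaluations.

For $S\subset\{1,\dots,2n-1\}$ put $z_S=\prod_{i\in S}(M+iI)^{-1}q$. Partition the index set recursively into a tree of depth at most $h$, with singleton leaves and at most $k=\lceil(2n)^{1/h}\rceil$ children per node. Compute the root vector by Horner's rule. A child $S'$ of $S$ is obtained from

$$z_{S'}=\prod_{i\in S\setminus S'}(M+iI)\,z_S.$$

A depth-first traversal costs at most $2nk$ evaluations per level. It stores at most $h+1$ tree vectors, the vector $q$ and one work vector.

At the leaves we record $\|(M+iI)^{-1}q\|^2$. These $2n-1$ values determine

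$$\det(M+\lambda I)^2\,\|(M+\lambda I)^{-1}q\|^2,$$

which is a polynomial in $\lambda$ of degree at most $2n-2$. Take $\lambda=0$ if $\|M^{-1}q\|\le1$. Otherwise take $\lambda>0$ with $\|(M+\lambda I)^{-1}q\|=1$. A last use of Horner's rule gives $x^*=-(M+\lambda I)^{-1}q$. □

## 4 The Lower Bounds

We treat the two kinds of programs together, with the following notation for a field $L\subset\mathbb C$.

| Programs | $e$ | $s$ | $R$ | $L^\circ$ |
|---|---|---|---|---|
| rational | $2$ | $n_1-1$ | $\mathbb Z$ | $L$ |
| square-root | $3$ | $\lfloor n_1/2\rfloor$ | $\mathbb Z[1/2]$ | closure of $L$ under field operations and square roots |

In both cases put $r=sn_2$. We shall prove that $r$ readings are necessary. The idea is that a scheme which finds one critical point has enough information to express all of them, including the complex ones. Near a suitable complex problem these points involve $r$ independent $e$th roots, and each reading supplies at most one.

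### 4.1 The critical points

We call $c$ *generic* if its coordinates are algebraically independent over $\mathbb Q$.

**Lemma 4.1.** *A generic $c$ has finitely many critical points. Their Galois group over $\overline{\mathbb Q}(c)$ is transitive on ordered pairs of distinct points.*

*Proof.* We work over $\overline{\mathbb Q}$. Since $n_i\ge2$, the variety $Q=\{x\mid x_1^\top x_1=x_2^\top x_2=1\}$ is irreducible of dimension $n-2$. The solutions $(c,x,\lambda)$ of (2.1) are parametrized by $M$, $x\in Q$ and $\lambda$. They form a variety of dimension $d$, so the fiber over a generic $c$ is finite.

Data with two distinct critical points are described by $x\ne x'$ in $Q$, arbitrary $\lambda,\lambda'$, and a matrix $M$ of the given type with

$$M(x-x')=\Lambda'x'-\Lambda x.$$

For $y\ne0$ the map $M\mapsto My$ is onto. Indeed, if $u^\top y=1$, then the symmetric matrix $bu^\top+ub^\top-(b^\top y)uu^\top$ sends $y$ to $b$. The zero-sum case follows on multiplying by $\operatorname{diag}(I,-I)$.

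The variety of pairs is therefore an affine bundle over an irreducible base, and is irreducible. Its generic fiber over the data space is then irreducible over $\overline{\mathbb Q}(c)$, so the points of this fiber are conjugate. □

A pair $(\omega,a)\in\mathbb C^p\times\mathbb C^p$ defines

$$u(\lambda)=\Big(\frac{a_k}{\lambda-\omega_k}\Big)_{k=1}^p,\qquad\psi(\lambda)=1-u(\lambda)^\top u(\lambda).\tag{4.1}$$

By partial fractions, a rational function has the form $\psi$, with all $a_k\ne0$, if it tends to $1$ at infinity and has exactly $p$ poles, all double and with zero residue.

**Lemma 4.2.** *There are functions $(u_1,\psi_1)$ and $(u_2,\psi_2)$ of the form* (4.1)*, with $p=n_1$ and $p=n_2$ respectively, such that:*

(a) *$\psi_1$ has zeros $\alpha_1,\dots,\alpha_s$ of multiplicity exactly $e$, and the derivatives $u_1'(\alpha_i)$ are linearly independent;*

(b) *$\psi_2$ has simple zeros $\beta_1,\dots,\beta_{n_2}$, and the vectors $u_2(\beta_j)$ are linearly independent.*

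*These zeros differ from the corresponding numbers $\omega_k$.*

*Proof.* First let $e=2$. Put $p=n_1$, $\gamma=(p+1)/(p-1)$ and

$$\psi_1(\lambda)=\Big(\frac{\lambda^p+\gamma}{\lambda^p-1}\Big)^2=\frac{d}{d\lambda}\Big(\lambda\,\frac{\lambda^p-\gamma^2}{\lambda^p-1}\Big).$$

The equality follows from $p(\gamma-1)=\gamma+1$, and shows that the residues vanish. The $\omega_k$ are the $p$th roots of unity, and the $p$ solutions $\alpha_i$ of $\lambda^p=-\gamma$ are double zeros.

Let $\xi$ be in the kernel of the matrix $((\alpha_i-\omega_k)^{-2})_{i,k}$. Write $\sum_k\xi_k/(\lambda-\omega_k)=P(\lambda)/(\lambda^p-1)$ with $\deg P<p$. The derivative of this function vanishes at every $\alpha_i$. Hence so does the polynomial $(\gamma+1)\lambda P'-p\gamma P$, which has degree less than $p$. Thus $\lambda P'=\frac{p+1}2P$, and the kernel has dimension at most one. We can therefore select $p-1$ zeros with independent $u_1'(\alpha_i)$.

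Next let $e=3$, so that $s\ge2$. Put

$$y(w)=w^2+\frac{2(s-1)}{s+1}w-\frac{s-1}{(s+1)(2s+1)},\qquad\psi_1(\lambda)=\frac{\lambda^s(\lambda^s-1)^3}{y(\lambda^s)^2}.$$

Since $y(0)<0<y(1)$, the zeros of $y$ are simple and differ from $0$ and $1$. So $\psi_1$ has $2s$ double poles. Near a pole, $w=\lambda^s$ is a local coordinate, and $\psi_1\,d\lambda=gy^{-2}\,dw$ with $g=w^{1/s}(w-1)^3/s$. The residue vanishes exactly when $y''/y'=g'/g$ at that zero of $y$. This holds because

$$((3s+1)w-1)y'-sw(w-1)y''=(4s+2)y.$$

The $s$th roots of unity $\alpha_i$ are triple zeros of $\psi_1$. A linear relation among the $u_1'(\alpha_i)$ gives a function $\sum_i\xi_i(\alpha_i-z)^{-2}$ that vanishes at the $2s$ points $\omega_k$. Its numerator has degree at most $2s-2$, so $\xi=0$. If $n_1$ is odd, we add one coordinate with $a_k=\omega_k=0$.

For (b), take $\omega_k=k$ and $a_k=\delta$ with a small $\delta>0$. Then $\psi_2$ is positive at the points $k\pm\frac12$ and tends to $-\infty$ at each $k$. It has $2n_2$ distinct zeros, which are simple because its numerator has degree $2n_2$. Any $n_2$ of them will do, since Cauchy matrices are nonsingular. □

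Fix numbers $\tau_1,\dots,\tau_d\in(1,\frac32)$ that are linearly independent over $\mathbb Q$.

**Lemma 4.3.** *There is a generic $\hat c\in\mathbb K^d$, supported in $\{0,\tau_1,\dots,\tau_d\}$, with the following property. For each $\nu\le r$, the exponent $\tau_\nu/e$ occurs in the multiplier $\lambda_1$ of some critical point of $\hat c$.*

*Proof.* Let $c^0$ be the complex problem with $M=-\operatorname{diag}(\omega)$ and $q=-a$, whose two blocks come from Lemma 4.2. Put $x=-(M+\Lambda)^{-1}q$ and $\Psi_k(\lambda_1,\lambda_2,c)=1-x_k^\top x_k$. These rational functions are regular near each point $(\alpha_i,\beta_j,c^0)$, and $\Psi_k(\lambda_1,\lambda_2,c^0)=\psi_k(\lambda_k)$.

Let $\ell_{ij}$ be the derivative of $\Psi_1$ with respect to $c$ at $(\alpha_i,\beta_j,c^0)$. On a perturbation $H$ of $M$ with zero diagonal blocks, it takes the value

$$-2\,u_1'(\alpha_i)^\top H_{12}\,u_2(\beta_j).$$

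The block $H_{12}$ is arbitrary in each of the three spaces $\mathcal L$. By Lemma 4.2, the $r$ functionals $\ell_{ij}$ are linearly independent. Number them $\ell_1,\dots,\ell_r$ and extend them to a basis $\ell_1,\dots,\ell_d$ of the dual of $\mathbb C^d$. Define $\hat c$ by

$$\ell_\nu(\hat c-c^0)=t^{\tau_\nu},\qquad\nu=1,\dots,d.$$

The elements $t^{\tau_\nu}$ are algebraically independent over $\mathbb C$, so $\hat c$ is generic.

Fix $\ell_\nu=\ell_{ij}$, and write $\lambda_1=\alpha_i+z$ and $c=c^0+h$. Since $\beta_j$ is a simple zero, the implicit function theorem solves $\Psi_2=0$ for $\lambda_2$ as a power series in $(z,h)$. Substituting it into $\Psi_1$ gives a power series $\Theta$ with

$$\Theta(z,0)=\psi_1(\alpha_i+z),\qquad\Theta(0,h)=\ell_\nu(h)+O(\|h\|^2).$$

Here we used that $\Psi_1$ does not depend on $\lambda_2$ when $h=0$. By the Weierstrass preparation theorem, $\Theta$ is a unit times

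$$z^e+g_{e-1}(h)z^{e-1}+\dots+g_0(h),\tag{4.2}$$

where $g_k(0)=0$ and the linear part of $g_0$ is a nonzero multiple of $\ell_\nu$.

Now set $h=\hat c-c^0$. Then $v(g_k)>1$ for all $k$, and $v(g_0)=\tau_\nu$ because the higher terms have valuation above $2$. Let $z\in\mathbb K$ be a root of (4.2), and note that $(e-1)\tau_\nu/e<1$. If $v(z)<\tau_\nu/e$, then $z^e$ is the only term of least valuation. If $v(z)>\tau_\nu/e$, then $g_0$ is. Both cases are impossible, so $v(z)=\tau_\nu/e$. Substituting this $z$ gives a solution of $\Psi_1=\Psi_2=0$ with $\lambda_1=\alpha_i+z$. □

The next definition records what a scheme knows after each reading. We write $\operatorname{td}(c/E)$ for the transcendence degree of $E(c)$ over $E$.

**Definition 4.4.** A *chain of length $K$* for a generic $c\in\mathbb C^d$ is a sequence of countable algebraically closed fields

$$\overline{\mathbb Q}=D_0\subset E_0\subset D_1\subset E_1\subset\dots\subset D_K\subset E_K\subset\mathbb C$$

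such that

(i) $D_j=\overline{E_{j-1}(f_j)}$ for some $f_j\in E_{j-1}(c)^\circ$, for $1\le j\le K$;

(ii) $\operatorname{td}(c/E_j)=\operatorname{td}(c/D_j)$ for $0\le j\le K$.

**Lemma 4.5.** *If a critical point of $c$ has all its coordinates in $E_K(c)^\circ$ for some chain of length $K$, then $K\ge r$.*

*Proof.* Put $L_j=E_j(c)^\circ$ and $L_{-1}=\overline{\mathbb Q}(c)$. Let $T_j$ be a transcendence basis of $E_j$ over $D_j$. By (ii) and the additivity of transcendence degree, $T_j$ remains algebraically independent over $\overline{D_j(c)}$. We divide the proof into three parts.

First, we show that every critical point is defined over $L_K$. Consider

$$L_{j-1}\subset L_{j-1}D_j\subset L_{j-1}D_j(T_j)\subset L_{j-1}E_j\subset L_j.$$

The first and third extensions are normal, because each adjoins the algebraic closure of a subfield. The second is purely transcendental. The fourth is normal because $L_j$ is normal over $E_j(c)$.

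A normal extension of the base field replaces the Galois group of the critical points by a normal subgroup, and a purely transcendental extension leaves it unchanged. The group over $L_K$ is therefore subnormal in the group over $L_{-1}$. It fixes a point, so it is trivial by Lemmas 4.1 and 2.5.

Second, we construct an embedding $\iota:\overline{E_K(c)}\to\mathbb K$ with $\iota(c)=\hat c$. Such an embedding exists on $\overline{\mathbb Q(c)}$, since $c$ and $\hat c$ are generic. Suppose that it is defined on $\overline{D_j(c)}$, which equals $\overline{E_{j-1}(c)}$ when $j\ge1$. The coefficients of all series in its image generate a countable field. Send $T_j$ to complex numbers that are algebraically independent over that field. For every nonzero polynomial with coefficients $a_\mu$ in the image,

$$v\Big(\sum_\mu a_\mu\,\iota(T_j)^\mu\Big)=\min_\mu v(a_\mu).\tag{4.3}$$

In particular the sum is nonzero. So $\iota$ extends to $\overline{D_j(c)}(T_j)$, and then to $\overline{E_j(c)}$.

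Let $W_j=v(\iota E_j)$, a vector space over $\mathbb Q$. By (4.3) and (V1), $W_j=v(\iota D_j)$. Hence $W_0=\{0\}$, and (V2) gives $\dim W_j\le j$.

Third, we bound the supports. Put $\Gamma_j=W_j+R\tau_1+\dots+R\tau_d$. We claim that $\iota L_j\subset\mathbb K_{\Gamma_j}$. The field $\mathbb K_{\Gamma_j}$ contains the coordinates of $\hat c$, and it is closed under square roots when $e=3$. It is thus enough to show that it contains $\iota E_j$. For $j=0$ we have $\iota E_0\subset\mathbb C$. For $j\ge1$, induction shows that it contains $\iota(E_{j-1}(f_j,T_j))$. The algebraic closure of this field is $\iota E_j$, whose value group lies in $\Gamma_j$. Lemma 2.4 proves the claim.

The embedding $\iota$ maps the finite set of critical points of $c$ onto that of $\hat c$. By the first part and Lemma 4.3, $\tau_\nu/e\in\Gamma_K$ for all $\nu\le r$. Therefore $W_K$ contains elements

$$\tau_\nu-e\sum_{\mu=1}^da_{\nu\mu}\tau_\mu,\qquad a_{\nu\mu}\in R,\quad\nu=1,\dots,r.$$

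Their coefficients on $\tau_1,\dots,\tau_r$ form a matrix whose determinant lies in $1+eR$. Since $e$ is not a unit of $R$, this determinant is nonzero. Thus $r\le\dim W_K\le K$. □

### 4.2 Complexity analysis

We now apply Lemma 4.5 to schemes. The point to check is that arbitrary coefficient rules almost surely respect condition (ii).

**Theorem 4.6.** *Consider a rational scheme with fewer than $(n_1-1)n_2$ readings, or a square-root scheme with fewer than $\lfloor n_1/2\rfloor n_2$ readings. For almost every $c\in U$, it returns $x^*(c)$ with probability zero.*

*Proof.* By Fubini's theorem we may fix the seed. Draw $c$ from a Gaussian distribution on $\mathbb R^d$, so that it is almost surely generic. Put $D_0=\overline{\mathbb Q}$, $E_j=\overline{D_j(\theta_j)}$ and $D_{j+1}=\overline{E_j(f_{j+1})}$. Whatever $P_j$ returns lies in $E_j(c)^\circ$, so (i) holds.

To prove (ii), we disclose some discrete information together with each reading and maintain the following property. Given everything disclosed up to the $j$th reading, the law of $c$ is absolutely continuous with respect to volume on a smooth semialgebraic manifold $Y_j$ defined over $D_j\cap\mathbb R$. Initially $Y_0=\mathbb R^d$.

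The disclosed information determines the countable fields $D_j$ and $E_j$. Every point of $Y_j$ satisfies $\operatorname{td}(c/D_j)\le\dim Y_j$. There are only countably many varieties over $E_j$ of dimension less than $\dim Y_j$, and each meets $Y_j$ in a null set. So $\operatorname{td}(c/E_j)\ge\dim Y_j$ almost surely, which gives (ii).

The program $P_j$ has countably many finite execution paths. Along each, it computes a semialgebraic function on a semialgebraic set, both defined over $E_j\cap\mathbb R$. By semialgebraic stratification [2], the part of $Y_j$ on which $P_j$ returns is, up to a null set, a countable disjoint union of relatively open semialgebraic pieces defined over this field. On each piece the reading is smooth, and it is either constant or has nowhere vanishing differential. Disclose the piece and the value $f_{j+1}$, and let $Y_{j+1}$ be the level set in that piece. The property is preserved, trivially in the first case and by the coarea formula in the second.

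Thus, almost surely, a completed run yields a chain of length $K<r$ and an output with coordinates in $E_K(c)^\circ$. By Lemma 4.5 the output is not a critical point. For $c\in U$ it therefore differs from $x^*(c)$. □

One might hope to avoid this bound by tuning the coefficients to a given tolerance. The next theorem excludes this, as long as the work does not grow as the tolerance decreases.

**Theorem 4.7.** *Let $V\subset U$ be nonempty and open, and let $T\ge1$. There is $\varepsilon>0$ such that no deterministic scheme with fewer than $r$ readings, whose programs take at most $T$ steps, returns a point within $\varepsilon$ of $x^*(c)$ for every $c\in V$.*

*Proof.* Suppose otherwise. We may assume that $V$ is a box with rational vertices and that there are $K=r-1$ readings. A program with at most $T$ steps unfolds into one of finitely many computation trees with boundedly many constants. Let $\theta_j$ also encode the choice of tree. Our supposition then gives a true first-order sentence with rational coefficients,

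$$\forall\varepsilon>0\ \exists\theta_0\ \forall f_1\ \exists\theta_1\cdots\forall f_K\ \exists\theta_K\ \forall c\in V:\ \Phi.$$

Here $\Phi$ says that each program returns whenever the preceding $f_j$ are the true readings at $c$, and that the last one then returns a point within $\varepsilon$ of $x^*(c)$.

Fix a generic $c\in V$ and put $A=\overline{\mathbb Q(c)}$. By the Tarski–Seidenberg theorem [2], an inclusion of real closed fields preserves first-order formulas. So the sentence holds in the field of Puiseux series over $A\cap\mathbb R$ in a positive infinitesimal $\varepsilon$. Apply it with this $\varepsilon$ and the true readings at $c$. The same theorem lets us choose each $\theta_j$ in

$$H_j=\overline{\mathbb Q(\varepsilon,f_1,\dots,f_j)},$$

a subfield of the Puiseux series over $A$.

Let $E_j\subset A$ be the residue field of $H_j$, and put $L_j=E_j(c)^\circ$. Since $H_j$ contains all rational powers of $\varepsilon$, the leading coefficient of each of its nonzero elements lies in $E_j$. We claim that all coefficients of its elements lie in $L_j$. This is clear for $j=0$, where $E_0=\overline{\mathbb Q}$.

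Assume the claim for $j-1$. The Puiseux series over $L_{j-1}$ are closed under the program operations, so they contain $H_{j-1}(f_j)$. By (V1) and (V2),

$$E_j=\overline{E_{j-1}(g_j)}\quad\text{for some }g_j\in L_{j-1}.\tag{4.4}$$

Let $\sigma\in\operatorname{Gal}(A/L_j)$ act on coefficients. It fixes $H_{j-1}(f_j)$. Hence it preserves $H_j$, and each $a\in H_j$ satisfies $\sigma^ka=a$ for some $k\ge1$. Put $b=\sigma a-a$, so that $\sum_{i<k}\sigma^ib=0$. If $b\ne0$, its leading coefficient lies in $E_j$ and is fixed by $\sigma$, so this sum cannot vanish. Thus $\sigma a=a$ for all $\sigma$, and the claim follows.

The output therefore has its coefficients in $L_K$. Its constant term is $x^*(c)$. By (4.4), the fields $D_j=E_j$ form a chain of length $K<r$, contrary to Lemma 4.5. □

**Corollary 4.8.** *Let $n_1=n_2=n/2\ge4$, and let $\mathcal L$ be any of the three matrix spaces.*

(a) *For every $m$-vector method and almost every $c\in U$, the probability of returning $x^*$ with fewer than $n(n-2)/(8m)$ evaluations is zero. For $4\le m\le n$, the order $n^2/m$ is attained almost everywhere.*

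(b) *The same probability is zero with fewer than $n^2/4-n/2$ inner products. In the symmetric and zero-sum cases, $n^2/4+2n$ suffice almost everywhere when $m\ge4$.*

(c) *For every $m$ and every nonempty open $V\subset U$, there is $\varepsilon>0$ such that every deterministic $m$-vector method with error at most $\varepsilon$ on $V$ makes at least $n(n-2)/(8m)$ evaluations on some problem in $V$.*

(d) *Suppose that a square-root program makes one call to a Borel subroutine, passing it $S$ real numbers and receiving finitely many. If it returns $x^*$ on a subset of $U$ of positive measure, then $S\ge\lfloor n/4\rfloor n/2$.*

*Proof.* For (a) and (b), stop the method before it reaches the stated count and apply Lemma 2.3 and Theorem 4.6. The upper bounds are Theorem 3.2. Part (c) follows from Lemma 2.3 and Theorem 4.7. In (d), treat the $S$ arguments as readings and the results of the subroutine as constants of the last program, and apply Theorem 4.6. □

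**Remark 4.9.** Part (d) is a storage bound that does not depend on the number of iterations. Run any iteration built from arithmetic operations, norms and projections for finitely many steps, and finish with one exact solve of a reduced problem. The data of that problem must fill at least $\lfloor n/4\rfloor/2$ vectors of length $n$. Moreover, $U$ contains a neighborhood of $(I,q)$ when $\|q_1\|,\|q_2\|>1$, so none of these bounds is caused by ill-conditioning.

## 5 Conclusions

We have determined how much of the finite termination of CG a limited-memory projection method can retain on a product of two balls of equal dimension. For generic strongly monotone affine problems with positive multipliers, $m$-vector methods with $4\le m\le n$ need $\Theta(n^2/m)$ evaluations. In the symmetric case they need, to leading order, as many inner products as it takes to identify the whole problem up to orthogonal changes of coordinates in the two blocks.

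These results concern exact termination and bounds that are independent of the tolerance. They do not prevent rapid convergence to a practical accuracy. It remains open to estimate the tolerance in Theorem 4.7, and to decide whether a fixed number of vectors permits $O(n)$ evaluations for nonsymmetric problems on one ball.
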